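# The exact influence of the dimension on sparse trigonometric approximation in the uniform norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moeller, Stasyuk and T. Ullrich [15] showed that a trigonometric polynomial with spectrum in a rectangle $Q\subset\mathbb Z^d$ and Wiener norm one can be approximated uniformly by $m$ exponentials with error $O\big((\log d\cdot\log\#Q/m)^{1/2}\big)$. We determine the worst-case error up to absolute constants. For all $d$, all rectangles, all $m\le\#Q/2$ and all $2\le q\le\infty$, its order in $L_q$ is
$$m^{-1/2}\min\{m,\ q,\ d\log(2d)+\log(\#Q/m)\}^{1/2}.$$
The main work is the lower bound, which uses random Riesz products and allows the approximant arbitrary frequencies. For Besov classes with limiting mixed smoothness we reduce the dimensional factor from $d\sqrt{\log d}$ to the optimal $\sqrt d$. The number of samples needed to recover these classes in $L_2$ grows only like $\log d$.

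## 1 Introduction

A function of many variables is cheap to store and evaluate if it is close to a short sum of simple functions. If its Fourier coefficients have $\ell_1$-norm one, then about $\varepsilon^{-2}$ exponentials give accuracy $\varepsilon$ in $L_2$, whatever the number $d$ of variables. In the uniform norm both $d$ and the size of the spectrum matter. This paper determines how they enter.

Let $e_k(x)=\exp(2\pi\mathrm i\,k\cdot x)$ on $\mathbb T^d=[0,1)^d$. Let $\Sigma_m$ consist of all linear combinations of at most $m$ functions $e_k$, $k\in\mathbb Z^d$. For a function $f$ and a class $\mathbf F$ put
$$\sigma_m(f)_{X}=\inf_{s\in\Sigma_m}\|f-s\|_{X},\qquad \sigma_m(\mathbf F)_{X}=\sup_{f\in\mathbf F}\sigma_m(f)_{X}.$$
We write $\mathcal A_\theta$ for the unit ball of $\|f\|_{\mathcal A_\theta}=(\sum_k|\hat f(k)|^\theta)^{1/\theta}$, and $\mathcal A_\theta(Q)$ for its elements with spectrum in $Q$. A *rectangle* is a set $Q=\mathbb Z^d\cap\prod_{i=1}^d[A_i,B_i]$ with integers $A_i<B_i$.

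For cubes, DeVore and Temlyakov [7] proved
$$\sigma_m(\mathcal A_1(Q))_{L_\infty}\le C(d)\,m^{-1/2}\big(1+\log_+(\#Q/m)\big)^{1/2}\tag{1.1}$$
with an unspecified $C(d)$. The dependence on $d$ became important when Jahn, T. Ullrich and Voigtlaender [11] bounded non-linear sampling numbers by such widths; see also Krieg [12]. For $0<\theta\le1$, Moeller, Stasyuk and T. Ullrich [15, Theorems 4.4, 4.5] obtained
$$\sigma_{4m}(\mathcal A_\theta)_{L_q}\le16\sqrt q\,m^{1/2-1/\theta},\qquad \sigma_{4m}(\mathcal A_\theta(Q))_{L_\infty}\le295\,(\log d\cdot\log\#Q)^{1/2}m^{1/2-1/\theta},\tag{1.2}$$
for $m\ge q$ and $m\ge4\log d\cdot\log\#Q$, respectively. The accompanying lower bounds in [15], and those for weighted classes in [16], come from $L_2$. They detect none of the factors $q$, $\log d$ and $\log\#Q$.

Our main result, Theorem 4.4, closes this gap. Put
$$H=H(Q,m)=d\log(2d)+\log(\#Q/m).$$
For $0<\theta\le1$, $2\le q\le\infty$ and $1\le m\le\#Q/2$ we prove
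$$\sigma_m(\mathcal A_\theta(Q))_{L_q}\asymp m^{1/2-1/\theta}\min\{m,q,H\}^{1/2},\tag{1.3}$$
with constants depending on $\theta$ only.

Since $\#Q\ge2^d$, this contains (1.2) up to the values of the constants. For cubes of side at least $d$ it gains a factor $\sqrt{\log d}$. For $Q=\{0,1\}^d$ it shows that the factor $\log d$ in (1.2) cannot be removed, even when $m=\#Q/2$. It also shows that the best constant $C(d)$ in (1.1) has order $\sqrt{d\log(2d)}$. For $1<\theta<q'$ and unrestricted spectrum, Theorem 4.5 gives the exact dependence on $q$.

The upper bound in (1.3) follows from discrepancy theory, as in [7]. For the lower bound the difficulty is that an approximant may choose its frequencies anywhere in $\mathbb Z^d$, so there are too many spectra for a union bound. We test a Gaussian polynomial with $2m$ frequencies against Riesz products whose higher-order part is small on *every* set of $2m$ frequencies. Only $2^{2m}$ cases then remain.

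Riesz products over random sets without short relations come from the theory of Sidon sets, see Bourgain [5]. The term $d\log d$ is related to the dissociated subsets of $\{0,1\}^d$ of that size, see Lev and Yuster [14]. The closest recent argument is that of Bilyk, Neumayer and T. Ullrich [3]. They combine a second moment estimate with Gaussian convexity to bound entropy and Kolmogorov numbers in $L_\infty$ from below, for fixed $d$.

The last section treats the unit ball $\mathbf B$ of the mixed Besov space $\mathbf B^{1/\theta-1/2}_{p,\theta}$. Theorem 5.2 gives
$$\sigma_m(\mathbf B)_{L_\infty}\le C(p,\theta)\,m^{1/2-1/\theta}\min\{m,d\log(2m)\}^{1/2}.\tag{1.4}$$
The corresponding factor in [15, Theorem 5.3] is $d(\log d\cdot\log(dm))^{1/2}$. We show that (1.4) is sharp, uniformly in $d\ge3$, when $m\le d/2$ and when $m$ exceeds a fixed power of $d$. Corollary 5.3 replaces the factor $d^2\log^2d$ in the sample size of [15, Corollary 5.4] by $\log(2d)$.

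**Notation.** The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise, and we have not tried to optimize them. Logarithms are natural, $1/q+1/q'=1$, and $\|\cdot\|_q$ is the norm of $L_q(\mathbb T^d)$. Integrals are over the torus. A standard complex Gaussian variable $g$ has $\mathbb E|g|^2=1$.

## 2 Wiener classes and auxiliary results

Multiplication by $e_k$ preserves $\sigma_m(\cdot)_{L_q}$, so spectra may be translated freely. By Stechkin's lemma [15, Lemma 2.2], removing the $m\ge0$ largest Fourier coefficients of $f$ leaves a remainder of $\mathcal A_1$-norm
$$\sigma_m(f)_{\mathcal A_1}\le(m+1)^{1-1/\theta}\|f\|_{\mathcal A_\theta},\qquad0<\theta\le1.\tag{2.1}$$
Parseval's identity, applied to $\sum_{k\in S}e_k$, gives
$$\sigma_m(\mathcal A_\theta(S))_{L_q}\ge(2m)^{-1/\theta}m^{1/2}\qquad\text{if }\#S=2m,\ q\ge2.\tag{2.2}$$
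We use the following known results.

**Lemma 2.1** (Spencer [18], Gluskin [9]). *For $v_1,\dots,v_n\in[-1,1]^M$ there are signs $\varepsilon_i$ with $|\sum_i\varepsilon_iv_i|_\infty\le C(n\log(2+M/n))^{1/2}$.*

**Lemma 2.2** (Hoeffding [10]). *Let $Y$ and $Y'$ be the means of $n$ draws from a finite population of numbers in $[-1,1]$, with and without replacement, respectively. Then $\mathbb EF(Y')\le\mathbb EF(Y)$ for convex $F:\mathbb R\to\mathbb R$. Moreover, $Z=\sqrt n(Y-\mathbb EY)$ satisfies $\mathbb Ee^{\tau Z}\le e^{\tau^2/2}$ for all real $\tau$.*

**Lemma 2.3** (Latała, Oleszkiewicz [13]). *Let $\gamma$ be the standard Gaussian measure on $\mathbb R^N$. Let $B$ be a symmetric convex body with inradius $w$ and $\gamma(B)\le1/2$. Then $\gamma(\tau B)\le(2\tau)^{w^2/4}\gamma(B)$ for $0\le\tau\le1$.*

For a finite set $S\subset\mathbb Z^d$ define
$$\varphi_S=\Big|\frac1{\#S}\sum_{k\in S}e_k\Big|,\qquad Y_S=\frac1{\#S}\sum_{k\in S}\operatorname{Re}e_k .$$
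Then $|Y_S|\le\varphi_S$, and $\varphi_S$ is unchanged when $S$ is translated. We also use the even convex function
$$\Phi(v)=\cosh v-1-\frac{v^2}2=\sum_{j\ge4\text{ even}}\frac{v^j}{j!}.$$
It satisfies $\Phi(1)\le1$ and, for $v\ge0$ and $0\le\tau\le1$,
$$\Phi(\tau v)\le\tau^4\Phi(v),\qquad\Phi(v)\le\min\{1,v^4\}e^v,\qquad e^v\le C(1+\Phi(v)).\tag{2.3}$$

## 3 Riesz products revisited

**Definition 3.1.** Let $S\subset\mathbb Z^d$ have $n$ elements and let $\Omega(S)=\{-1,0,1\}^S$. For $\omega\in\Omega(S)$ let $|\omega|$ be the number of non-zero entries, and put $[\omega]=\sum_{k\in S}\omega_kk$. For an integer $r\ge1$, we call $S$ *$r$-free* if $\omega\mapsto[\omega]$ is injective on $\{|\omega|\le r\}$. For $h>0$ put
$$W_r(S,h)=\sum_{\lambda\in\mathbb Z^d}\Big(\sum_{|\omega|>r,\ [\omega]=\lambda}(3h/n)^{|\omega|}\Big)^2 .$$

Thus $S$ is $1$-free exactly when $S\cap(-S)=\emptyset$. For $U\subset S$ we regard $\Omega(U)$ as a subset of $\Omega(S)$. We need a form of Bonami's inequality [4].

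**Lemma 3.2.** *Let $\xi_k$, $k\in U$, be independent and uniform on the unit circle, and let $\xi^\omega=\prod_k\xi_k^{\omega_k}$. Then*
$$\Big(\mathbb E\Big|\sum_{\omega\in\Omega(U)}b_\omega\xi^\omega\Big|^4\Big)^{1/2}\le\sum_{\omega\in\Omega(U)}3^{|\omega|}|b_\omega|^2 .$$

*Proof.* For one variable and $v=|b|^2+|c|^2$,
$$\mathbb E|a+b\xi+c\bar\xi|^4=|a^2+2bc|^2+4|a|^2v+|b|^4+|c|^4\le(|a|^2+3v)^2 .$$
In general, write the sum as $F=F_0+F_1\xi_k+F_{-1}\bar\xi_k$, with the $F_i$ independent of $\xi_k$. The case of one variable and Minkowski's inequality give
$$(\mathbb E|F|^4)^{1/2}\le(\mathbb E|F_0|^4)^{1/2}+3(\mathbb E|F_1|^4)^{1/2}+3(\mathbb E|F_{-1}|^4)^{1/2}.$$
Induction on $\#U$ finishes the proof. ∎

**Theorem 3.3.** *Let $2\le q\le\infty$, and let $S$ be $r$-free with $n$ elements. Suppose that*
$$600\le h\le\min\{q,n/4\},\qquad nW_r(S,h)\le1 .$$
*Let $t=\sum_{k\in S}g_ke_k$ with independent standard complex Gaussian $g_k$. Then, with probability at least $3/4$,*
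$$\sigma_{\lfloor n/2\rfloor}(t)_{L_q}\ge c\sqrt{nh}.$$
*In particular, $\sigma_{\lfloor n/2\rfloor}(\mathcal A_\theta(S))_{L_q}\ge c\,n^{1/2-1/\theta}\sqrt h$ for $0<\theta\le1$.*

*Proof.* For $U\subset S$ with $\#U\ge n/2$ put $V(U)=\{[\omega]:\omega\in\Omega(U),\ 1\le|\omega|\le r\}$. Note that $U\subset V(U)$. Let $\mathcal M_U$ be the set of trigonometric polynomials $\mu$ such that

- $\|\mu\|_{q'}\le31$,
- $\|\hat\mu\|_{\ell_2(U)}\le2\sqrt h$,
- $\|\hat\mu\|_{\ell_2(E)}\le2$ for every $E\subset\mathbb Z^d\setminus V(U)$ with $\#E\le n$.

Since $e_k\in\mathcal M_U$ for $k\in U$, the formula
$$\Psi_U(z)=\sup_{\mu\in\mathcal M_U}\Big|\sum_{k\in U}z_k\overline{\hat\mu(k)}\Big|$$
defines a norm on $\mathbb C^U$. It satisfies $\Psi_U(z)\le2\sqrt h\,|z|_2$.

*Step 1. Reduction to subsets of $S$.* Let $s\in\Sigma_{\lfloor n/2\rfloor}$ have spectrum $\Lambda$. Each $\lambda\in\Lambda\cap V(S)$ equals $[\omega]$ for exactly one $\omega$ with $1\le|\omega|\le r$. For each such $\lambda$, delete from $S$ one element of the support of $\omega$. The remaining set $U$ has at least $n/2$ elements.

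The set $E=\Lambda\cup(S\setminus U)$ has at most $n$ elements. It is disjoint from $V(U)$, because representations of length at most $r$ are unique. Hence $f=t-s$ has coefficients $g_k$ on $U$, and the rest of its spectrum lies in $E$. For $\mu\in\mathcal M_U$ we get
$$\Big|\sum_{k\in U}g_k\overline{\hat\mu(k)}\Big|\le\|f\|_q\|\mu\|_{q'}+\|f\|_2\|\hat\mu\|_{\ell_2(E)}\le33\|f\|_q .$$
Therefore
$$33\,\sigma_{\lfloor n/2\rfloor}(t)_{L_q}\ge\min_{U\subset S,\ \#U\ge n/2}\Psi_U(g).\tag{3.1}$$

*Step 2. The mean of $\Psi_U(g)$.* Fix $U$ and put $\rho=\sqrt{h/n}\le1/2$. With $\xi$ as in Lemma 3.2 consider
$$R=\prod_{k\in U}\big(1+2\rho\operatorname{Re}(\xi_ke_k)\big)=\sum_{\omega\in\Omega(U)}\rho^{|\omega|}\xi^\omega e_{[\omega]}\ \ge0 .$$
For each $x$ we have $\mathbb ER(x)=1$ and $\mathbb ER(x)^2=(1+2\rho^2)^{\#U}\le e^{2h}$. Hölder's inequality on the product space gives $\mathbb E\|R\|_{q'}\le e^{2h/q}\le e^2$. So $\mu=R-1$ satisfies $\|\mu\|_{q'}\le4e^2+1\le31$ with probability at least $3/4$.

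Let $\nu$ be the part of the expansion of $R$ with $|\omega|>r$. Lemma 3.2 gives
$$\mathbb E\sum_\lambda|\hat\nu(\lambda)|^4\le W_r(S,h)\le1/n .$$
Thus $\|\hat\nu\|_{\ell_4}\le2n^{-1/4}$ with probability at least $15/16$. In that event $\|\hat\nu\|_{\ell_2(E)}\le2$ for all sets $E$ with $\#E\le n$.

Now $\hat\mu=\hat\nu$ outside $V(U)$. Since $S$ is $r$-free, $\hat\mu(k)=\rho\xi_k+\hat\nu(k)$ for $k\in U$. Hence, with probability at least $11/16$, we have $\mu\in\mathcal M_U$ and
$$\Psi_U(\xi)\ge\rho\,\#U-2\sqrt n\ge\tfrac14\sqrt{nh}.$$
Write $g_k=|g_k|\xi_k$ and apply Jensen's inequality to the moduli. This yields
$$\mathbb E\Psi_U(g)\ge\frac{\sqrt\pi}2\cdot\frac{11}{64}\sqrt{nh}\ge\frac17\sqrt{nh}.$$

*Step 3. The lower tail.* Identify $\sqrt2(g_k)_{k\in U}$ with a standard Gaussian vector in $\mathbb R^{2\#U}$. As a function of this vector, $\Psi_U(g)$ is $\sqrt{2h}$-Lipschitz. By the Gaussian Poincaré inequality its variance is at most $2h$.

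Let $B$ be the symmetric convex body on which $\Psi_U(g)\le\sqrt{nh}/10$. Since $n\ge2400$, Chebyshev's inequality gives $\gamma(B)\le2(70/3)^2/n\le1/2$. The inradius of $B$ is at least $\sqrt{n/200}$. Lemma 2.3 with $2\tau=4^{-800}$ gives
$$\mathbb P\big(\Psi_U(g)\le\tau\sqrt{nh}/10\big)\le4^{-n}.$$
There are at most $2^n$ sets $U$, so (3.1) proves the first assertion.

Finally, $\|t\|_2\le2\sqrt n$ with probability at least $3/4$. In that event $\|t\|_{\mathcal A_\theta}\le n^{1/\theta-1/2}\|t\|_2\le2n^{1/\theta}$. This proves the second assertion. ∎

The condition on $W_r$ can be checked by estimating a single exponential sum.

**Lemma 3.4.** *Let $\#S=n$ and $h\ge1$. Then*
$$W_r(S,h)\le4^{-r}e^{144h^2/n}\int e^{24h|Y_S|}.\tag{3.2}$$
*Moreover, there is an absolute constant $K\ge6$ such that*
$$nW_1(S,h)\le\frac12+\frac n2\int\Phi(KhY_S)\qquad\text{if }n\ge(Kh)^4.\tag{3.3}$$

*Proof.* Put $a=3h/n$ and
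$$P_x(z)=\prod_{k\in S}\big(1+2z\cos(2\pi k\cdot x)\big)=\sum_jp_j(x)z^j,\qquad T_r=\sum_{j>r}p_ja^j .$$
By Parseval's identity, $W_r(S,h)=\int|T_r|^2$. From $|1+w|\le\exp(\operatorname{Re}w+|w|^2/2)$ we obtain
$$|P_x(z)|\le\exp\big(6Ah|Y_S(x)|+18A^2h^2/n\big)\qquad\text{for }|z|=Aa .$$
Cauchy's estimate with $A=2$ gives
$$|T_r|\le2^{-r}\exp(12h|Y_S|+72h^2/n),\tag{3.4}$$
and (3.2) follows.

Now assume $3h\le\sqrt n$ and put $y=3h(|Y_S(x)|+n^{-1/2})$. If $y\le1/2$, we take $A=1/y$ and find $|T_1|\le e^2\sum_{j\ge2}y^j\le15y^2$. If $y>1/2$, then (3.4) gives $|T_1|\le\frac12e^{8y}\le2y^2e^{8y}$. So, for a sufficiently large absolute $K$,
$$|T_1|^2\le225y^4e^{16y}\le\Phi(Ky/6)\le\tfrac12\Phi(KhY_S)+\tfrac12\Phi(Kh/\sqrt n).$$
If $n\ge(Kh)^4$, then $3h\le\sqrt n$ holds and $\Phi(Kh/\sqrt n)\le(Kh)^4/n^2\le1/n$. Integration gives (3.3). ∎

## 4 Exact orders in $L_q$, $2\le q\le\infty$

We start with the upper bound. The halving argument is standard; compare [7] and Reis, Rothvoss [17].

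**Lemma 4.1.** *For every rectangle $Q$, every $m\in\mathbb N$ and $2\le q\le\infty$,*
$$\sigma_m(\mathcal A_1(Q))_{L_q}\le Cm^{-1/2}\min\big\{m,\ q,\ \log\big(2+(7d)^d\#Q/m\big)\big\}^{1/2}.$$

*Proof.* The zero approximant gives the bound $1$. Let $G$ be the smaller of the last two entries of the minimum.

We may assume $Q=\prod_i\{0,\dots,N_i-1\}$. If $f$ has spectrum in $Q$, Bernstein's inequality gives $\|\partial_if\|_\infty\le2\pi N_i\|f\|_\infty$. Take the uniform grid with $7dN_i$ points in direction $i$. Moving to the nearest grid point changes $f$ by at most $\frac\pi7\|f\|_\infty$. Hence $\|f\|_\infty$ is at most twice the maximum of $|f|$ on these $(7d)^d\#Q$ points.

Let $\mathcal D=\{ze_k:|z|\le1,\ k\in Q\}$, and let $v_1,\dots,v_n\in\mathcal D$ with $n\ge2m$ even. There are signs with
$$\Big\|\sum_i\varepsilon_iv_i\Big\|_q\le C\sqrt{nG}.$$
If $G=q$, this follows from Khintchine's inequality. Otherwise apply Lemma 2.1 to the real and imaginary parts of the grid values.

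Keep the smaller sign class and pad it with zeros to $n/2$ elements. The average of these differs from the average of all $v_i$ by at most $C\sqrt{G/n}$ in $L_q$. By iteration, every average of $2^lm$ elements of $\mathcal D$ lies within
$$C\sum_{i\ge1}\sqrt{G/(2^im)}\le C\sqrt{G/m}$$
of $\Sigma_m$. Such averages, $l\in\mathbb N$, are dense in $\mathcal A_1(Q)$. ∎

For the lower bound we need a subset of $Q$ to which Theorem 3.3 applies. The next estimate is the source of the term $d\log(2d)$.

**Lemma 4.2.** *For every rectangle $Q$ and every $j\ge4$ we have $\int\varphi_Q^j\le j^{-d/12}/\#Q$.*

*Proof.* Both sides factorize, so let $d=1$ and $\#Q=N\ge2$. Then $\varphi(x)=|\sin\pi Nx|/(N|\sin\pi x|)$. Parseval's identity gives $\int\varphi^2=1/N$ and
$$N\int\varphi^j\le N\int\varphi^4=\frac{2N^2+1}{3N^2}\le\frac34 .$$
For $|x|\le1/(2N)$, the bound $\cos u\le1-2u^2/\pi^2$ on $[-\pi,\pi]$ yields
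$$\varphi(x)^2=N^{-2}\sum_{a,b=1}^N\cos(2\pi(a-b)x)\le1-\tfrac43(N^2-1)x^2\le e^{-N^2x^2}.$$
For $1/(2N)\le|x|\le1/2$ we have $\varphi(x)\le(N\sin\frac\pi{2N})^{-1}\le2^{-1/2}$. Thus
$$N\int\varphi^j\le\sqrt{2\pi/j}+2^{1-j/2}\le4/\sqrt j .$$
The two bounds together give $N\int\varphi^j\le(3/4)^{5/6}(4/\sqrt j)^{1/6}\le j^{-1/12}$. ∎

**Lemma 4.3.** *Put $\eta=\min\{1/(100K),1/20000\}$. There is an absolute constant $h_0\ge600$ with the following property. Let $Q$ be a rectangle with $Q\cap(-Q)=\emptyset$, let $n=2m\le\#Q$, and let $h_0\le h\le\eta\min\{m,H\}$. Then, for some $r\ge1$, $Q$ contains an $r$-free set $S$ with $\#S=n$ and $nW_r(S,h)\le1$.*

*Proof.* Since $H,n\ge h_0$, we may assume that both exceed any given absolute constant. Write $\varphi=\varphi_Q$.

*Step 1. Moments.* Lemma 4.2 gives $n\int\varphi^j\le2(m/\#Q)\,j^{-d/12}$ for $j\ge4$. With $D=d+\log(\#Q/m)$, this is at most $2e^{-D/9}$. Since $H\le D\log(2D)$, we have $D\ge H^{3/4}$ for large $H$.

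For large $H$ we also have $H\ge2d$. So $j\ge\sqrt H$ implies $j^{-d/12}\le(2d)^{-d/24}$, and the bound is then at most $2e^{-H/24}$. Consequently
$$n\int\varphi^j\le e^{-H^{2/3}}\quad(j\ge4),\qquad n\int\varphi^j\le e^{-H/25}\quad(j\ge\sqrt H).\tag{4.1}$$
Splitting the series for $\Phi$ at $j=\sqrt H$, we obtain
$$n\int\Phi(b\varphi)\le e\,H^{\sqrt H}e^{-H^{2/3}}+e^{b-H/25}\le1\qquad\text{for }0\le b\le H/50.\tag{4.2}$$
This applies to $b=2Kh$ and to $b=24h$.

Let $X_1,\dots,X_n$ be independent and uniform on $Q$, and put $Y(x)=\frac1n\sum_i\cos(2\pi X_i\cdot x)$. For each $x$ we have $|Y(x)|\le\varphi(x)+|Z|/\sqrt n$, with $Z=Z(x)$ as in Lemma 2.2. In particular $\mathbb E\Phi(Z)\le e^{1/2}-1\le1$.

*Step 2. The case $n\ge(2Kh)^4$.* Take $r=1$; every subset of $Q$ is $1$-free. Let $S$ be a uniformly random $n$-element subset of $Q$. Lemma 2.2, convexity and (2.3) give
$$\mathbb E\Phi(KhY_S)\le\mathbb E\Phi(KhY)\le\tfrac12\Phi(2Kh\varphi)+\tfrac12(2Kh)^4n^{-2}.$$
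By (4.2), some $S$ satisfies $n\int\Phi(KhY_S)\le1$. Now (3.3) gives $nW_1(S,h)\le1$.

*Step 3. The case $n<(2Kh)^4$.* Here $n\le H^4$. Take
$$r=\lceil432h^2/n+2\log n\rceil,\qquad S=\{X_1,\dots,X_n\}.$$
By Lemma 2.2, (2.3) and (4.2),
$$\mathbb E\int e^{24h|Y|}\le2e^{288h^2/n}\int e^{24h\varphi}\le Ce^{288h^2/n}.$$
So the right-hand side of (3.2), formed with $Y$, has mean at most $C/n^2$. For large $n$ it is at most $1/n$ with probability at least $3/4$.

It remains to show that, with probability at least $1/2$, the $X_i$ are distinct and $S$ is $r$-free. If this fails, then $\sum_i\alpha_iX_i=0$ for some $\alpha\in\{0,\pm1,\pm2\}^n$ with $j$ non-zero entries, where $1\le j\le2r$. There are $4^j\binom nj$ such vectors for each $j$.

We bound the probability of a given relation in two ways. Conditioning on all variables but one gives the bound
$$1/\#Q=\int\varphi^2\le\Big(\int\varphi^4\Big)^{1/2}\le e^{-H^{2/3}/2}.$$
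Fourier inversion and Hölder's inequality give the bound $\int\prod_{\alpha_i\ne0}\varphi(\alpha_ix)\,dx\le\int\varphi^j$.

By the first bound, the relations with $j<\sqrt H$ have total probability at most
$$\sqrt H\,(4H^4)^{\sqrt H}e^{-H^{2/3}/2}\le1/4 .$$
For the others we use $\frac hn\log\frac nh\le1/e$ to get
$$\sum_{j\le2r}4^j\binom nj\le\Big(\frac nh\Big)^{2r}\Big(1+\frac{4h}n\Big)^n\le\exp(322h+6\log^2n)\le\exp\Big(\frac H{50}+96\log^2H\Big).$$
By (4.1), each of them has probability at most $e^{-H/25}$. For large $H$ their total probability is therefore at most $1/4$ as well. ∎

We can now prove the main result.

**Theorem 4.4.** *There are absolute constants $c,C>0$ with the following property. Let $d\in\mathbb N$, let $Q\subset\mathbb Z^d$ be a rectangle, and let $1\le m\le\#Q/2$, $0<\theta\le1$ and $2\le q\le\infty$. Then*
$$c\,2^{-1/\theta}\le\frac{\sigma_m(\mathcal A_\theta(Q))_{L_q}}{m^{1/2-1/\theta}\min\big\{m,\ q,\ d\log(2d)+\log(\#Q/m)\big\}^{1/2}}\le C\,2^{1/\theta}.$$

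*Proof.* For the upper bound, keep the $\lfloor m/2\rfloor$ largest coefficients. By (2.1) the remainder has $\mathcal A_1$-norm at most $(m/2)^{1-1/\theta}$. Approximate it with $\lceil m/2\rceil$ terms by Lemma 4.1, and note that $\log(2+2(7d)^d\#Q/m)\le5H$.

For the lower bound, translate $Q$ so that $Q\cap(-Q)=\emptyset$, and put $h=\eta\min\{m,q,H\}$. If $h<h_0$, then (2.2) suffices. Otherwise Lemma 4.3 and Theorem 3.3 give
$$\sigma_m(\mathcal A_\theta(Q))_{L_q}\ge c\,(2m)^{1/2-1/\theta}\sqrt h .\qquad∎$$

**Remark.** Letting $Q$ exhaust $\mathbb Z^d$ gives $\sigma_m(\mathcal A_\theta)_{L_q}\asymp m^{1/2-1/\theta}\min\{m,q\}^{1/2}$, uniformly in $d$ and $q$. So the factor $\sqrt q$ in (1.2) is optimal.

For $1<\theta<q'$ put $\alpha=\frac q2\big(\frac1q+\frac1\theta-1\big)\in(0,\frac12)$. By [15, Theorem 4.8], $\sigma_{4m}(\mathcal A_\theta)_{L_q}\le47(q/m)^\alpha$, while the lower bound there has order $q^{-1}m^{-\alpha}$. This gap can be closed by taking powers of the approximant. The device is familiar from proofs of Nikol'skii's inequality and from Alon's rank bound [2].

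**Theorem 4.5.** *Let $2\le q<\infty$, $1<\theta<q'$ and $m\in\mathbb N$. Then*
$$\tfrac1{95}\min\{1,q/m\}^\alpha\le\sigma_m(\mathcal A_\theta)_{L_q}\le C\min\{1,q/m\}^\alpha .$$

*Proof.* The upper bound follows from the result just quoted and the Hausdorff–Young inequality.

Put $M=\max\{1,m/q\}$ and $N=\lceil(70M)^{q/2}\rceil$, so that $70M\le N^{2/q}\le140M$. Let $f(x)=N^{-1}\sum_{k=0}^{N-1}\exp(2\pi\mathrm ikx_1)$. Then $\|f\|_q\le N^{-1/q}$, and $|f|\ge2/\pi$ on a set of measure $1/N$.

Suppose that $s\in\Sigma_m$ and $\|f-s\|_q\le\frac18N^{-1/q}$. Then $\|s\|_\infty\ge\frac12$ and $\|s\|_q\le\frac98N^{-1/q}$. Let $l=\lfloor q/2\rfloor\ge q/4$. The polynomial $s^l$ has at most $\binom{m+l-1}l\le(5eM)^l$ terms. Applying the Cauchy–Schwarz inequality to its coefficients gives
$$\tfrac14\le\|s\|_\infty^2\le5eM\|s\|_{2l}^2\le\frac{5e}{70}\cdot\frac{81}{64}<\tfrac14,$$
a contradiction. Since $\|f\|_{\mathcal A_\theta}=N^{1/\theta-1}$, we conclude that
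$$\sigma_m(\mathcal A_\theta)_{L_q}\ge\tfrac18N^{-2\alpha/q}\ge\tfrac18(140M)^{-\alpha}\ge\tfrac1{95}M^{-\alpha}.\qquad∎$$

## 5 Application – Besov classes with limiting mixed smoothness

Dependence on $d$ is meaningful only for a fixed quasi-norm, and we use the one in [15]. Let $I_0=\{0\}$ and $I_n=\{k\in\mathbb Z:2^{n-1}\le|k|<2^n\}$ for $n\ge1$. For $j\in\mathbb N_0^d$ let $I_j=I_{j_1}\times\dots\times I_{j_d}$, so that $\#I_j=2^{|j|_1}$. Put $f_j=\sum_{k\in I_j}\hat f(k)e_k$.

Throughout this section,
$$2\le p<\infty,\qquad0<\theta\le1,\qquad(p,\theta)\ne(2,1),$$
and $\mathbf B$ is the unit ball of
$$\|f\|_{\mathbf B}=\Big(\sum_{j\in\mathbb N_0^d}\big(2^{|j|_1(1/\theta-1/2)}\|f_j\|_p\big)^\theta\Big)^{1/\theta}.$$
Hölder's inequality on each block gives $\mathbf B\subset\mathcal A_\theta$.

The Nikol'skii inequality used in [15] carries a factor $(2d+2)^{d/p}$. On dyadic blocks this factor can be avoided at the price of a larger exponent.

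**Lemma 5.1.** *There is an absolute constant $\kappa\in(0,1/2]$ such that, for all $d$ and $j$,*
$$\|f_j\|_\infty\le2^{|j|_1(1/2-\kappa(1-2/p))}\|f_j\|_p .$$

*Proof.* Let $D_n=\sum_{k\in I_n}e_k$ on $\mathbb T$. For $n\ge1$ and $|x|\le1/2$ we have $|D_n(x)|\le\min\{2^n,1/|x|\}$, so $\|D_n\|_1\le2n$. Also $\|D_n\|_1<\|D_n\|_2=2^{n/2}$, since $|D_n|$ is not constant.

Hence there is $\kappa\in(0,1/2]$ with $\|D_n\|_1\le2^{n(1/2-\kappa)}$ for all $n\ge0$. It follows that
$$\|D_n\|_{p'}\le\|D_n\|_1^{1-2/p}\|D_n\|_2^{2/p}\le2^{n(1/2-\kappa(1-2/p))}.$$
Now apply Hölder's inequality to $f_j=f_j*(D_{j_1}\otimes\dots\otimes D_{j_d})$. ∎

Put $\delta=1/\theta-1+\kappa(1-2/p)$, so that $0<\delta\le1/\theta-1/2$. Given $m$, let
$$\ell_m=\big\lceil\delta^{-1}(1/\theta-1/2)\log_2(2m)\big\rceil,\qquad\Gamma=\bigcup_{|j|_1\le\ell_m}I_j .$$
Let $P_\Gamma$ be the Fourier projection onto $\Gamma$. Lemma 5.1 gives
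$$\|f-P_\Gamma f\|_\infty\le2^{-\delta\ell_m}\le m^{1/2-1/\theta}\qquad(f\in\mathbf B).\tag{5.1}$$
The truncation level $\ell_m$ does not depend on $d$.

**Theorem 5.2.** (i) *For all $m,d\in\mathbb N$,*
$$\sigma_m(\mathbf B)_{L_\infty}\le C(p,\theta)\,m^{1/2-1/\theta}\min\{m,d\log(2m)\}^{1/2}.$$
(ii) *There is an absolute constant $C_0$ such that the reverse inequality, with a constant $c(p,\theta)>0$, holds if $m\le d/2$, and also if $d\ge3$ and $m\ge d^{C_0}$.*

*Proof. Step 1. The upper bound.* For $f\in\mathbf B$ we have $P_\Gamma f\in\mathcal A_\theta(Q)$, where $Q=\mathbb Z^d\cap[-2^{\ell_m},2^{\ell_m}]^d$. Here $\#Q\ge2m$ and $H\le d\log(2d)+d(\ell_m+2)$. Considering $m\ge d$ and $m<d$ separately, we find
$$\min\{m,H\}\le C(p,\theta)\min\{m,d\log(2m)\}.$$
Theorem 4.4 and (5.1) prove (i).

*Step 2. The case $m\le d/2$.* Let $S$ consist of $n=2m$ coordinate unit vectors. For $t$ with spectrum in $S$ we have $\|t\|_{\mathbf B}=2^{1/\theta-1/2}\|t\|_{\mathcal A_\theta}$. The set $S$ is $n$-free and $W_n(S,h)=0$. Use Theorem 3.3 with $h=n/4$ if $m\ge1200$, and (2.2) otherwise.

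*Step 3. A spectrum for $m\ge d^{C_0}$.* Let $\ell$ be a multiple of $10$. Let $\mathcal J$ consist of all $j$ with $|j|_1=\ell$ that have exactly three non-zero entries, each at least $3\ell/10$. These entries are then at most $4\ell/10$. Put
$$S=\bigcup_{j\in\mathcal J}I_j,\qquad L=\#\mathcal J=\binom d3\binom{\ell/10+2}2,\qquad n=\#S=L2^\ell .$$
We have $d^3\ell^2/5400\le L\le d^3\ell^2$. Choose the least $\ell$ with $n\ge2m$; then $n\le Cm$.

Let $b=\beta d\ell$, where the absolute constant $\beta\le1/10800$ is fixed below. Since $d^{C_0}\le d^3\ell^22^\ell$, a sufficiently large $C_0$, depending only on $\beta$, ensures
$$(d\ell)^2\le\tfrac12\,2^{\ell/40},\qquad b\ge600K .\tag{5.2}$$
In particular $b^4\le n\le4^\ell$. We claim that
$$n\int\Phi(b\varphi_S)\le1.\tag{5.3}$$

For even $i$, the integral $\int\varphi_S^i$ is the probability that $X_1+\dots+X_{i/2}=X_{i/2+1}+\dots+X_i$, where the $X$'s are independent and uniform on $S$. Condition on the blocks containing them, and let $v$ be the coordinatewise maximum of the block indices. All coordinates are then independent. In coordinate $a$, one summand is uniform on $2^{v_a}$ values. So the conditional probability is at most $2^{-|v|_1}$.

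A given $v$ occurs with probability at most $\psi(v)^i$, where $\psi(v)=\#\{j\in\mathcal J:j\le v\}/L$. Summing over $i$ gives
$$n\int\Phi(b\varphi_S)\le L\sum_v2^{\ell-|v|_1}\Phi(b\psi(v)).$$
The sum runs over vectors with $|v|_1\ge\ell$ and $u\ge3$ non-zero entries, all in $[3\ell/10,4\ell/10]$.

Consider first $u=3$ and $|v|_1=\ell+w$, where $0\le w\le\ell/5$. For each $w$ there are at most $2L$ such vectors. They satisfy $\psi(v)\le(w+1)^2/L$, and hence $b\psi(v)\le(w+1)/2$. By (2.3), their contribution is at most
$$\frac{2b^4}{L^2}\sum_{w\ge0}2^{-w}(w+1)^8e^{(w+1)/2}\le C\beta^4 .$$
We fix $\beta$ so that this is at most $1/2$.

For each $u\ge4$ there are at most $(d\ell)^u$ vectors. They satisfy $|v|_1-\ell\ge u\ell/20$ and $\psi(v)\le\binom u3/\binom d3\le u/d$. Hence $\Phi(b\psi(v))\le e^{\beta u\ell}\le2^{u\ell/40}$. Since $L\le(d\ell)^u$, their contribution is at most
$$\sum_{u\ge4}\big((d\ell)^22^{-\ell/40}\big)^u\le1/2$$
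by (5.2). This proves (5.3).

*Step 4. Conclusion.* A suitable translate of $S$ is $1$-free. By (5.2), (5.3) and (3.3), Theorem 3.3 applies to it with $h=b/K$ and $q=\infty$. Translating back, we see that $t=\sum_{k\in S}g_ke_k$ satisfies $\sigma_m(t)_{L_\infty}\ge c\sqrt{nd\ell}$ with probability at least $3/4$.

For $j\in\mathcal J$, the value $t_j(x)$ is Gaussian with variance $2^\ell$, so $\mathbb E\|t_j\|_p\le\sqrt p\,2^{\ell/2}$. Hölder's inequality gives
$$\mathbb E\|t\|_{\mathbf B}\le2^{\ell(1/\theta-1/2)}L^{1/\theta-1}\sum_{j\in\mathcal J}\mathbb E\|t_j\|_p\le\sqrt p\,n^{1/\theta}.$$
Thus some realization satisfies both the lower bound and $\|t\|_{\mathbf B}\le2\sqrt p\,n^{1/\theta}$. Since $2m\le n\le Cm$ and $\ell\ge\log(2m)/\log4$, assertion (ii) follows. ∎

**Remark.** Part (ii) shows that neither $\sqrt d$ nor $\sqrt{\log m}$ can be reduced in (i), including at the limiting smoothness $1/2$, where $\theta=1$ and $p>2$. We do not claim a matching lower bound for $d\le2$ or for $d/2<m<d^{C_0}$.

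### 5.1 Consequences for sampling recovery

The non-linear sampling numbers are
$$\varrho_n(\mathbf B)_{L_2}=\inf_{x^1,\dots,x^n}\ \inf_{R:\mathbb C^n\to L_2}\ \sup_{f\in\mathbf B}\|f-R(f(x^1),\dots,f(x^n))\|_2 .$$

**Corollary 5.3.** *For all $m,d\in\mathbb N$,*
$$\varrho_n(\mathbf B)_{L_2}\le C\,m^{1/2-1/\theta}\qquad\text{if }n\ge C(p,\theta)\log(2d)\,m\log^3(2m).$$
*Conversely, for $1\le n<d$,*
$$\varrho_n(\mathbf B)_{L_2}\ge c(\theta)\min\{1,\log(ed/n)/n\}^{1/\theta-1/2}.$$

*Proof.* We use the standard compressed sensing bound [1, Theorem 1.1]; see also [6, 12]. If $\Gamma$ is finite and $n\ge Cm\log^2(2m)\log(2\#\Gamma)$, then there are $n$ points and a recovery map whose $L_2$-error for every continuous $f$ is at most
$$C\big(m^{-1/2}\sigma_m(P_\Gamma f)_{\mathcal A_1}+\|f-P_\Gamma f\|_\infty\big).$$
The set $\Gamma$ in (5.1) satisfies $\#\Gamma\le2^{\ell_m}\binom{d+\ell_m}{\ell_m}\le(2d+2)^{\ell_m}$. So (2.1) and (5.1) give the upper bound.

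For $z\in\mathbb R^d$ let $f_z(x)=\sum_az_a\cos(2\pi x_a)$. Then $\|f_z\|_{\mathbf B}\le2^{1/\theta-1/2}|z|_\theta$ and $\|f_z\|_2=|z|_2/\sqrt2$. The vectors $z$ for which $f_z$ vanishes at $n$ given points form a subspace of codimension at most $n$. By the lower bound for Gelfand widths in [8], it contains a vector with
$$|z|_\theta=1,\qquad|z|_2\ge c(\theta)\min\{1,\log(ed/n)/n\}^{1/\theta-1/2}.$$
The functions $f_z$ and $-f_z$ have the same samples, which gives the lower bound. ∎

**Remark.** (i) Truncation sets smaller than cubes are also used in [1], with constants depending on $d$. Lemma 5.1 supplies a truncation level that is independent of $d$.

(ii) Let $\theta=1$ and fix a sufficiently small accuracy. By Corollary 5.3, the number of samples needed for $L_2$-recovery of $\mathbf B$ has order $\log(2d)$. By Theorem 5.2, uniform approximation needs more than $d/2$ terms. Hence bounds that pass through $\sigma_m(\mathbf B)_{L_\infty}$, as in [11, 15], cannot give the correct dependence of the sampling numbers on $d$.

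## References

1. B. Adcock, S. Brugiapaglia, A. Gupta, *The devil in the (de)tails: an improved recovery guarantee for sparse approximation*, arXiv:2606.26459.
2. N. Alon, *Perturbed identity matrices have high rank: proof and applications*, Combin. Probab. Comput. 18 (2009).
3. D. Bilyk, S. Neumayer, T. Ullrich, *The small ball problem for the Brownian sheet: sharp bounds via entropy numbers in $L_\infty$*, arXiv:2611.09495.
4. A. Bonami, *Étude des coefficients de Fourier des fonctions de $L^p(G)$*, Ann. Inst. Fourier 20 (1970).
5. J. Bourgain, *Sidon sets and Riesz products*, Ann. Inst. Fourier 35 (1985).
6. S. Brugiapaglia, S. Dirksen, H. C. Jung, H. Rauhut, *Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs*, Appl. Comput. Harmon. Anal. 53 (2021).
7. R. A. DeVore, V. N. Temlyakov, *Nonlinear approximation by trigonometric sums*, J. Fourier Anal. Appl. 2 (1995).
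8. S. Foucart, A. Pajor, H. Rauhut, T. Ullrich, *The Gelfand widths of $\ell_p$-balls for $0<p\le1$*, J. Complexity 26 (2010).
9. E. D. Gluskin, *Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces*, Math. USSR-Sb. 64 (1989).
10. W. Hoeffding, *Probability inequalities for sums of bounded random variables*, J. Amer. Statist. Assoc. 58 (1963).
11. T. Jahn, T. Ullrich, F. Voigtlaender, *Sampling numbers of smoothness classes via $\ell^1$-minimization*, J. Complexity 79 (2023).
12. D. Krieg, *Tractability of sampling recovery on unweighted function classes*, arXiv:2304.14169.
13. R. Latała, K. Oleszkiewicz, *Small ball probability estimates in terms of width*, Studia Math. 169 (2005).
14. V. F. Lev, R. Yuster, *On the size of dissociated bases*, arXiv:1005.0155.
15. M. Moeller, S. Stasyuk, T. Ullrich, *High-dimensional sparse trigonometric approximation in the uniform norm and consequences for sampling recovery*, arXiv:2407.15965, version of July 2026.
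16. M. Moeller, S. Stasyuk, T. Ullrich, *Best $m$-term trigonometric approximation in weighted Wiener spaces and applications*, arXiv:2508.07336.
17. V. Reis, T. Rothvoss, *Approximate Carathéodory bounds via discrepancy theory*, preprint, 2022.
18. J. Spencer, *Six standard deviations suffice*, Trans. Amer. Math. Soc. 289 (1985).
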